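\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\myparagraph}[1]{\vspace{6pt}\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}

\title{A midpoint proof of the stability\\ of entropic Wasserstein barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a mesh or a graph, the distances that enter a geometric computation are usually known only approximately. Theveneau and Keriven bounded the effect of such errors on \emph{entropic Wasserstein barycenters} by analyzing the dual problem. We give a much shorter proof of their theorem, in which the exact and the perturbed problems are both tested on the average of their optimal plans. The only tools are one scalar inequality and Cauchy--Schwarz. The resulting bound is also stronger: it is Lipschitz in the costs, holds in $\ell_1$ norm, and has no exponential factor. We make explicit the constant hidden in the original statement, show that it must depend on the unit of cost, and deduce a faster rate on random geometric graphs.
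\end{abstract}

\section{Introduction}

Shapes, images and signals on graphs are often modeled as probability distributions on a space with a geometry of its own. Optimal Transport (OT) \cite{PC} compares distributions according to this geometry, and Wasserstein barycenters (WBs) \cite{AC} average them. In practice, WBs are computed with an entropic penalty of strength $\epsilon>0$ \cite{CD}, from cost matrices that are themselves estimates. A typical case is a sampled manifold, where shortest paths stand in for geodesics.

One therefore wants to know how far the barycenter moves when the costs change. Let $a^\Theta$ and $a^{\tilde\Theta}$ be the barycenters, with weights $\lambda_s$, for cost matrices $C_s$ and $\tilde C_s$ with entries in $[c_{\min},c_{\max}]$. The main theorem of Theveneau and Keriven \cite[Thm.~1]{TK} states that, for all $\epsilon>0$,
\begin{equation}\label{eq:TK}
\|a^\Theta-a^{\tilde\Theta}\|_2^2\lesssim \epsilon\, e^{3(c_{\max}-c_{\min})/\epsilon}\sum_s\lambda_s\|C_s-\tilde C_s\|_\infty .
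\end{equation}
Their argument bounds the dual potentials, uses these bounds to get strong concavity of the dual objective, compares the two dual solutions, and converts the result back to barycenters.

This paper derives \eqref{eq:TK} directly from the definition of a minimizer. The proof needs no duality, no optimality conditions and no Pinsker inequality, and it quotes no earlier result. The constant in $\lesssim$ is left unspecified in \cite{TK}. We show that $(c_{\max}-c_{\min})^{-2}$ works for every $\epsilon$, and that no absolute constant does.

\myparagraph{Outline.} Sec.~\ref{sec:background} defines the barycenter problem and rewrites it in terms of plans. Sec.~\ref{sec:stability} states the stability theorem and discusses its constants. Sec.~\ref{sec:rg} draws the consequence for random geometric graphs. Complete proofs are in the Appendix, where Sec.~\ref{app:main} contains the whole proof of the theorem.

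\myparagraph{Related Work.} The dual method of \cite{TK} comes from Keriven's study of entropic OT in random graphs \cite{K}. We know of no other written proof of \eqref{eq:TK}, but two can be assembled from the literature. First, the barycenter objective is $\epsilon$-strongly convex. Bigot, Cazelles and Papadakis \cite[Thm.~3.4]{BCP} prove this through the Legendre transform of the transport cost. Chizat \cite[Prop.~2.4]{C} proves it more simply, from the dual formula for that cost and the strong convexity of entropy in total variation (Pinsker's inequality). Since the exact and perturbed objectives are uniformly close, strong convexity gives \eqref{eq:TK} with prefactor $2/\epsilon$. Second, for fixed marginals, Eckstein and Nutz \cite[Prop.~3.12, Lemma~4.5]{EN} show that the optimal plan is Lipschitz in the cost, by combining a Pythagorean inequality for relative entropy with Pinsker's inequality. Their argument can be adapted to barycenters, and their estimate is the closest precedent for our bound \eqref{eq:lip}. Both routes rest on auxiliary theorems that the proof below does without.

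Our ingredients are classical. The midpoint identity for entropy goes back to Csisz\'ar \cite{Cs}, and a recent use in the stability of Schr\"odinger bridges appears in \cite{BDH}. Bousquet and Elisseeff \cite{BE} compare two regularized minimizers with their convex combinations. The scalar inequality \eqref{eq:psi} is the pointwise form of Tops{\o}e's comparison between the Jensen--Shannon and triangular divergences \cite{T}. Our contribution is the observation that these elementary facts, applied to all the plans at once, already prove the barycenter theorem.

\myparagraph{Notations.} We keep the notation of \cite{TK}. Probability vectors of length $n$ form the set $\Delta_+^n$. For matrices, $\langle A,B\rangle=\sum_{ij}A_{ij}B_{ij}$ and $\|A\|_\infty=\max_{ij}|A_{ij}|$. All products and functions of arrays are taken entrywise, and $0\log0=0$.

\section{Background on Optimal Transport}\label{sec:background}

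For $a\in\Delta_+^n$ and $b\in\Delta_+^m$, let $U(a,b)$ be the set of \emph{plans}, that is, nonnegative $n\times m$ matrices with row sums $a$ and column sums $b$. The entropic transport cost associated with $C\in\mathbb{R}^{n\times m}$ is
\[
W_C^\epsilon(a,b)=\min_{T\in U(a,b)}\ \langle T,C\rangle+\epsilon\sum_{ij}T_{ij}\log T_{ij}.
\]
A barycenter problem $\Theta=\{\lambda_s,b_s,C_s\}_{s=1}^S$ consists of weights $\lambda\in\Delta_+^S$, distributions $b_s\in\Delta_+^{m_s}$ and costs $C_s\in\mathbb{R}^{n\times m_s}$. Its \emph{barycenter} is
\begin{equation}\label{eq:bary}
a^\Theta\in\operatorname*{arg\,min}_{a\in\Delta_+^n}\ \sum_s\lambda_sW^\epsilon_{C_s}(a,b_s).
\end{equation}

As in \cite[Chap.~9]{PC}, we merge the two minimizations. Let $\mathcal U$ be the set of families $T=(T_s)_{s=1}^S$ such that $T_s\in U(a,b_s)$ for all $s$, for some common $a\in\Delta_+^n$ that we call the \emph{marginal} of $T$. This set is convex and compact, and \emph{it does not depend on the costs}. On it, define the continuous function
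\[
F_\Theta(T)=\sum_{s,i,j}\lambda_s\big(C_{sij}T_{sij}+\epsilon\,T_{sij}\log T_{sij}\big).
\]
The objective in \eqref{eq:bary} is, by definition, the minimum of $F_\Theta$ over the families with marginal $a$. Hence barycenters exist, and they are exactly the marginals of the minimizers of $F_\Theta$ on $\mathcal U$. We will not need their uniqueness, and zero entries in $\lambda$ or $b_s$ are allowed.

\section{Stability of Wasserstein barycenters}\label{sec:stability}

From now on, $\tilde\Theta=\{\lambda_s,b_s,\tilde C_s\}_{s=1}^S$ differs from $\Theta$ only in its costs.

\begin{theorem}\label{thm:main}
For every $\epsilon>0$,
\begin{equation}\label{eq:lip}
\|a^\Theta-a^{\tilde\Theta}\|_1^2\le\frac{4}{\epsilon^2}\sum_s\lambda_s\|C_s-\tilde C_s\|_\infty^2 .
\end{equation}
In particular, if all entries of the $C_s$ and $\tilde C_s$ lie in $[c_{\min},c_{\max}]$ and $R=c_{\max}-c_{\min}$, then
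\begin{equation}\label{eq:orig}
\|a^\Theta-a^{\tilde\Theta}\|_2^2\le\kappa\,\epsilon\,e^{3R/\epsilon}\sum_s\lambda_s\|C_s-\tilde C_s\|_\infty,
\qquad \kappa=\frac{1}{\max(R,\epsilon)^2}.
\end{equation}
\end{theorem}

Since $\kappa\le R^{-2}$, this proves \eqref{eq:TK} for all $\epsilon>0$, with a constant that depends only on the range $R$ of the costs. (If $R=0$, both sides vanish.) The constant is at most $1$ as soon as $R\ge1$ or $\epsilon\ge1$.

Some dependence on the unit of cost is unavoidable. Multiplying $\epsilon$ and all costs by $t>0$ leaves the barycenters unchanged, but multiplies the right side of \eqref{eq:TK} by $t^2$. So \eqref{eq:TK} is false if $\lesssim$ is read with an absolute constant. The cause is the last step of the proof in \cite{TK}, where the Lipschitz constant of $c\mapsto e^{-c/\epsilon}$ is written with a factor $\epsilon$ in place of $\epsilon^{-1}$. The corrected statement has prefactor $\epsilon^{-1}e^{3R/\epsilon}$. It also follows from \eqref{eq:orig}, with constant $1$, because $\kappa\le\epsilon^{-2}$.

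The next proposition, which is not needed for the theorem, measures how much room is left in the constants.

\begin{prop}\label{prop:sharp}
(i) The number $4$ in \eqref{eq:lip} can be replaced by $1$, and by nothing smaller.
(ii) For every $R>0$ there is an instance with $\epsilon=R$ for which the inequality in \eqref{eq:orig} requires $\kappa\ge 1/(50R^2)$.
\end{prop}

\myparagraph{Sketch of proof.} To prove Theorem~\ref{thm:main}, write the two optimal families of plans as $M(1+r)$ and $M(1-r)$, where $M$ is their midpoint. Now replace both by $M$. The entropy terms decrease by at least $\epsilon$ times the mean of $r^2$. The transport terms change only by the mean of $(\tilde C-C)r$. By optimality the total cannot decrease, so $r$ is no larger than $(C-\tilde C)/\epsilon$ in mean square. Summing the rows of the plans gives the bound on the barycenters.

\section{Application: Random geometric graphs}\label{sec:rg}

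We turn to the setting of \cite[Sec.~4]{TK}. Let $\mathcal M\subset\mathbb{R}^d$ be a smooth, compact, connected $k$-dimensional submanifold without boundary, with geodesic distance $d(\cdot,\cdot)$ and diameter $L$. The barycenter is carried by fixed points $x_i\in\mathcal M$, and each $b_s$ by fixed points $y_{sj}\in\mathcal M$. Add $N$ i.i.d.\ points whose density on $\mathcal M$ is at least $c_z>0$, and join any two points at Euclidean distance at most $h_N$. Let $SP$ count the edges of a shortest path in this graph. For $p\ge1$, the exact and estimated costs are
\[
C_{sij}=d(x_i,y_{sj})^p,\qquad \tilde C_{sij}=\big(h_N\,SP(x_i,y_{sj})\big)^p .
\]

\begin{corollary}\label{cor:rg}
If $|d(x_i,y_{sj})-h_NSP(x_i,y_{sj})|\le\eta\le L$ for all $s,i,j$, then for every $\epsilon>0$,
\[
\|a^\Theta-a^{\tilde\Theta}\|_1\le 2p\,(2L)^{p-1}\,\eta/\epsilon .
\]
\end{corollary}

The size of $\eta$ is known. Fix $\rho\in(0,1)$, and suppose that $h_N\to0$ and $Nh_N^k/\log(1/h_N)\to\infty$. Apply \cite[Thm.~2]{K}, in the form recalled in \cite[Lemma~3]{TK}, with a union bound over the pairs $(x_i,y_{sj})$. For large $N$ and with probability at least $1-\rho$, the hypothesis of the corollary then holds with $\eta=c_{\mathcal M}\eta_N$, where $c_{\mathcal M}$ depends only on the manifold and
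\[
\eta_N=h_N+\left(\frac{\log\big(n\sum_sm_s/(h_N\rho)\big)}{c_zNh_N^k}\right)^{1/k}.
\]
The barycenter error is thus $O(\eta_N/\epsilon)$ in $\ell_1$ norm. In comparison, \cite[Cor.~1]{TK} gives $O(\sqrt{\eta_N})$ in $\ell_2$ norm, with a constant exponential in $1/\epsilon$.

\section{Conclusion}

The stability of entropic WBs with respect to the costs follows from a single comparison with the midpoint of the optimal plans. This comparison recovers the theorem of \cite{TK}, removes its exponential factor, and doubles the exponent in its rate on random geometric graphs. The constraints enter only through convexity and the common marginal, so the same bound holds if the barycenter is restricted to a nonempty closed convex subset of $\Delta_+^n$. The argument does require both problems to have the same feasible set. Perturbations of the $b_s$ call for other tools, such as those of \cite{BCP,C}.

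\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
For $|x|\le1$ we have
\begin{equation}\label{eq:psi}
\psi(x):=(1+x)\log(1+x)+(1-x)\log(1-x)\ \ge\ x^2,
\end{equation}
because $\psi$ is continuous, $\psi(0)=\psi'(0)=0$, and $\psi''(x)=2/(1-x^2)\ge2$ on $(-1,1)$.

Let $T,\tilde T\in\mathcal U$ minimize $F_\Theta,F_{\tilde\Theta}$, with marginals $a^\Theta,a^{\tilde\Theta}$. Put $M=(T+\tilde T)/2\in\mathcal U$ and write, entrywise,
\[
T=M(1+r),\qquad \tilde T=M(1-r),\qquad D=C-\tilde C,
\]
with $|r|\le1$, and $r=0$ wherever $M=0$. The numbers $\lambda_sM_{sij}$ sum to $1$; let $\E[X]=\sum_{s,i,j}\lambda_sM_{sij}X_{sij}$ be the corresponding mean.

The terms in $\log M$ cancel to give $T\log T+\tilde T\log\tilde T-2M\log M=M\psi(r)$. Since $M$ is feasible for both problems,
\begin{equation}\label{eq:key}
0\ \ge\ F_\Theta(T)-F_\Theta(M)+F_{\tilde\Theta}(\tilde T)-F_{\tilde\Theta}(M)
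\ =\ \E\big[Dr+\epsilon\psi(r)\big]\ \ge\ \E[Dr]+\epsilon\,\E[r^2].
\end{equation}
By Cauchy--Schwarz, it follows that $\epsilon^2\,\E[r^2]\le\E[D^2]$. For every $s$ we have $a^\Theta_i-a^{\tilde\Theta}_i=2\sum_jM_{sij}r_{sij}$. Summing absolute values over $i$ and averaging over $s$ with weights $\lambda_s$, we get
\[
\|a^\Theta-a^{\tilde\Theta}\|_1^2\le\big(2\,\E|r|\big)^2\le4\,\E[r^2]\le\frac4{\epsilon^2}\,\E[D^2]\le\frac4{\epsilon^2}\sum_s\lambda_s\|D_s\|_\infty^2 ,
\]
which is \eqref{eq:lip}.

For \eqref{eq:orig}, use $\|\cdot\|_2\le\|\cdot\|_1$ and $\|D_s\|_\infty^2\le R\|D_s\|_\infty$. It remains to check that $4R/\epsilon^2\le\kappa\epsilon e^{3R/\epsilon}$. With $u=R/\epsilon$, this reads $4\max(u,u^3)\le e^{3u}$. It holds because $e^x\ge ex$ gives both $e^{3u}\ge3eu$ and $e^{3u}\ge e^3u^3$.
\end{proof}

\subsection{Proof of Prop.~\ref{prop:sharp}}

\begin{proof}
Keep the notation above and let $0\le\theta<1$. The families $M(1\pm\theta r)$ are convex combinations of $T$ and $\tilde T$, so they lie in $\mathcal U$. Therefore
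\[
F_\Theta(T)+F_{\tilde\Theta}(\tilde T)\le F_\Theta\big(M(1+\theta r)\big)+F_{\tilde\Theta}\big(M(1-\theta r)\big).
\]
The identity in \eqref{eq:key} does not use optimality, so it also holds with $\theta r$ in place of $r$. The last inequality thus becomes
\[
\E\big[Dr+\epsilon\psi(r)\big]\le\E\big[\theta Dr+\epsilon\psi(\theta r)\big].
\]
The function $\psi(x)-x^2$ is even and convex, hence nondecreasing in $|x|$, so $\psi(r)-\psi(\theta r)\ge(1-\theta^2)r^2$. Dividing by $1-\theta$ and letting $\theta\to1$ gives $0\ge\E[Dr]+2\epsilon\,\E[r^2]$. This is the conclusion of \eqref{eq:key} with $2\epsilon$ in place of $\epsilon$, and it yields \eqref{eq:lip} with constant $1$.

For the lower bounds, take $S=1$, $n=2$, $m_1=1$, $C_1=(0,R)^\top$ and $\tilde C_1=(R,0)^\top$, and let $u=R/\epsilon$. The only plan with marginal $a$ is $a$ itself. Minimizing $Ra_2+\epsilon(a_1\log a_1+a_2\log a_2)$ gives $a^\Theta=(1,e^{-u})/(1+e^{-u})$, and $a^{\tilde\Theta}$ has the same two entries swapped. Thus
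\[
a^\Theta-a^{\tilde\Theta}=\tanh(u/2)\,(1,-1),\qquad \|C_1-\tilde C_1\|_\infty=R .
\]
Since $2\tanh(u/2)/u\to1$ as $u\to0$, no constant below $1$ is possible in \eqref{eq:lip}. This completes (i). For $\epsilon=R$, the inequality in \eqref{eq:orig} reads $2\tanh^2(1/2)\le\kappa e^3R^2$. As $2e^{-3}\tanh^2(1/2)>1/50$, this proves (ii).
\end{proof}

\subsection{Proof of Corollary \ref{cor:rg}}

\begin{proof}
Both $d(x_i,y_{sj})$ and $h_NSP(x_i,y_{sj})$ lie in $[0,2L]$, where $t\mapsto t^p$ has Lipschitz constant $p(2L)^{p-1}$. Hence $\|C_s-\tilde C_s\|_\infty\le p(2L)^{p-1}\eta$ for all $s$, and \eqref{eq:lip} gives the claim.
\end{proof}

\end{document}
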